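\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exam}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathrm d}
\newcommand{\La}{\Lambda}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cS}{\mathcal S}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Exceptional jumping rates for non-homogeneous dissipative\\ linear regime-switching diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how the mean square stability of a non-homogeneous linear regime-switching diffusion depends on the jumping rates. The Markov chain is finite and irreducible, the coefficients are bounded, the noise matrix is normal, and $|x|^2$ is a common Lyapunov function which need not be strict. We prove that stability depends on the $Q$-matrix only through its invariant measure $\mu$. Suppose further that some state is uniformly stable with decay $\exp(-\int_s^t\psi)$, where $\psi>0$ is continuous, nonincreasing and not integrable. If $\int_0^\infty\psi^2=\infty$, the process is stable for all jumping rates. If $\int_0^\infty\psi^2<\infty$, the possible sets of $\mu$ at which stability fails are exactly the $F_\sigma$ sets in dimension at least three. In the plane, with scalar noise, they are exactly the convergence sets of the series $\sum a_n\sin^2\ip{\xi_n}{\mu}$ with $a_n\ge0$, so stability holds for almost every $\mu$ or for none. In dimension at least three, every nonnegative continuous function on the closed simplex is also the order of algebraic decay of some system.
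\end{abstract}

\section{Introduction}

This work concerns the set of jumping rates for which a non-homogeneous regime-switching diffusion is stable. Even for linear equations with constant matrices, this set can be complicated. Bena\"im et al.\ \cite{BBMZ} showed that switching between two Hurwitz matrices may be stable at one speed and unstable at another. Lawley et al.\ \cite{LMR} obtained arbitrarily many transitions along a single ray $\{rQ:r>0\}$. In these examples the norm of a solution grows for part of the time. At the other extreme, Li and Shao \cite{LS} considered time-dependent, possibly nonlinear, coefficients with a common Lyapunov function which decreases strictly in one state. They proved exponential and algebraic stability whatever the jumping rates are. We ask what remains of this independence when the common Lyapunov function only prevents growth, and the decay in a fixed state is known by other means.

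To be precise, let $(\La_t)$ be a Markov chain on $\cS=\{1,\dots,N\}$, $N\ge2$, with an irreducible conservative $Q$-matrix $Q=(q_{ij})$ and invariant probability measure $\mu$. Let $(B_t)$ be an independent real Brownian motion, and consider in $\R^d$
\begin{equation}\label{sde}
\dd X_t=A(t,\La_t)X_t\,\dd t+\sigma(t,\La_t)X_t\,\dd B_t .
\end{equation}
We always assume that the $d\times d$ matrices $A(t,i)$ and $\sigma(t,i)$ are bounded and measurable, and that
\begin{equation}\label{H}
\sigma\sigma^*=\sigma^*\sigma,\qquad R:=-(A+A^*+\sigma^*\sigma)\ \text{ is nonnegative definite}.
\end{equation}
The second condition says that $L_t^{(i)}|x|^2\le0$, where $L_t^{(i)}$ is the generator in the fixed state $i$. The examples of \cite{LS} are of this form with $d=1$. We call the noise \emph{scalar} if every $\sigma(t,i)$ is a multiple of the identity, possibly zero.

Suppose that, with the environment frozen at some state $i$,
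\begin{equation}\label{U}
\E\big[\,|X_t|^2\mid X_s=x\big]\le K\exp\Big(-\int_s^t\psi(r)\,\dd r\Big)|x|^2,\qquad 0\le s\le t,\ x\in\R^d .
\end{equation}
Throughout, $\psi$ is a \emph{rate function}, by which we mean a positive, continuous, nonincreasing function on $[0,\infty)$ with $\int_0^\infty\psi=\infty$. For $K=1$, \eqref{U} amounts to $L_t^{(i)}|x|^2\le-\psi(t)|x|^2$ for almost every $t$. This is the Lyapunov condition of \cite[Theorems 2.4 and 2.7]{LS}. Our question is what happens for $K>1$. Here are two examples with $d=N=2$ and $\sigma=0$, in which
\[
J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad D=\begin{pmatrix}0&0\\0&1\end{pmatrix}.
\]
The matrices $\pm J-D$ have simple eigenvalues with real part $-1/2$.

\begin{exam}\label{ex1}
Let $\psi(t)=(1+t)^{-a}$ with $0<a\le1$, and let
\[
A(t,1)=\psi(t)(J-D),\qquad A(t,2)=\psi(t)(J-D)-D .
\]
State 1 satisfies \eqref{U}, and state 2 differs from it only by additional friction. Is the switched system stable?
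\end{exam}

\begin{exam}\label{ex2}
Let $\psi(t)=(1+t)^{-1}$ and $A(t,i)=\psi(t)((-1)^iJ-D)$. Both states satisfy \eqref{U}, so both have polynomial decay of order one. For which $Q$ is the switched system stable?
\end{exam}

We shall see that the first system is stable for every $Q$ if $a\le1/2$ and for no $Q$ if $a>1/2$. The second is stable exactly when $q_{12}\ne q_{21}$.

In general, Theorem \ref{t-inv} shows that under \eqref{H} stability depends on $Q$ only through $\mu$. In particular, the speed of switching is irrelevant, in contrast with \cite{BBMZ,LMR}. Each system therefore has an \emph{exceptional set} $\cE$, consisting of the invariant measures for which it is not stable. It is a subset of the open simplex $\Delta=\{\mu\in(0,1)^N:\sum_i\mu_i=1\}$.

For systems satisfying \eqref{H}, and \eqref{U} in some state with a given $K>1$, Theorems \ref{t-inv}, \ref{t-sq}, \ref{t-plane} and \ref{t-real} identify the possible exceptional sets as follows.
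\begin{center}
\begin{tabular}{ll}
\hline
Assumption & Sets that occur as $\cE$\\
\hline
$\int_0^\infty\psi^2=\infty$, any $d$ & only the empty set\\[2pt]
$\int_0^\infty\psi^2<\infty$, $d=2$, scalar noise & $\{\mu\in\Delta:\sum_n a_n\sin^2\ip{\xi_n}{\mu}<\infty\}$, $a_n\ge0$, $\xi_n\in\R^N$\\[2pt]
$\int_0^\infty\psi^2<\infty$, $d\ge3$ & all $F_\sigma$ subsets of $\Delta$\\[2pt]
\hline
\end{tabular}
\end{center}
The list is the same if \eqref{U} is required in every state. A set in the second row is either all of $\Delta$ or Lebesgue null. Thus, in the plane, independence of the jumping rates survives as a zero--one law. From dimension three on it fails as badly as possible, however close $K$ is to $1$.

Theorem \ref{t-order} gives a similar answer for the order of decay. The bound on this order in \cite[Theorem 2.4]{LS} is affine in $\mu$. Under \eqref{H} alone and for $d\ge3$, the exact order can be any nonnegative continuous function on $\overline\Delta$.

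Later work on general decay rates under Markov switching, such as \cite{LY}, gives sufficient conditions of Lyapunov type. Non-strict common quadratic Lyapunov functions are studied in \cite{BJ,DHX} for constant matrices. Weakly damped time-dependent equations without switching are treated in \cite{Hat,BO}. We know of no earlier description of the stabilizing $Q$-matrices in the non-homogeneous case. The methods that we borrow are credited where they are used.

Section 2 begins with a comparison lemma and the results valid in all dimensions. We then analyze the planar case and construct systems with prescribed exceptional sets and decay orders. We finish with a consequence for intermittent feedback control.

\section{Dependence of stability on the jumping rates}

Put
\[
m_Q(s,t)=\max_{i\in\cS,\,|x|=1}\E\big[\,|X_t|^2\mid X_s=x,\ \La_s=i\big],\qquad 0\le s\le t,
\]
and let $m_i(s,t)$ be the same quantity with the environment frozen at $i$. By \eqref{H}, these functions are at most $1$, nonincreasing in $t$ and nondecreasing in $s$.

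\begin{defn}
The system \eqref{sde} is \emph{stable} under $Q$ if $\lim_{t\to\infty}m_Q(s,t)=0$ for every $s$. It is \emph{uniformly $\psi$-stable} if there are $C,\gamma>0$ such that $m_Q(s,t)\le C\exp(-\gamma\int_s^t\psi)$ for all $s\le t$. It is \emph{$\psi$-stable} if such a bound holds for $s=0$.
\end{defn}

The last notion is mean square stability with decay $\exp(\int_0^t\psi)$ of some positive order, in the sense of \cite{LS}. Below, $C$ and $c$ denote positive constants which may change from line to line. They may depend on the system, on $\psi$ and on the $Q$-matrices involved, but not on time.

We write $|\cdot|$ for the Euclidean and Hilbert--Schmidt norms, and $\|\cdot\|$ for operator norms. Let $\mathcal H_\mu$ be the space of $N$-tuples $M=(M_i)$ of symmetric $d\times d$ matrices, with inner product $\ip{M}{M'}=\sum_i\mu_i\tr(M_iM_i')$. Its norm is also written $\|\cdot\|$. Set
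\[
\overline M=\sum_i\mu_iM_i,\qquad v(M)=\sum_i\mu_i|M_i-\overline M|^2 .
\]
Define operators $P_{s,t}$ and $G_t$ on $\mathcal H_\mu$ by
\begin{align*}
x^*(P_{s,t}M)_i\,x&=\E\big[X_t^*M_{\La_t}X_t\mid X_s=x,\ \La_s=i\big],\\
(G_tM)_i&=A_i^*M_i+M_iA_i+\sigma_i^*M_i\sigma_i+\sum_jq_{ij}M_j,
\end{align*}
where $A_i=A(t,i)$, and likewise for $\sigma_i$ and $R_i$. It\^o's formula gives $\partial_tP_{s,t}=P_{s,t}G_t$ almost everywhere. Hence $P_{s,t}$ is invertible, $P_{s,t}=P_{s,r}P_{r,t}$ and $\partial_sP_{s,t}=-G_sP_{s,t}$.

The operator $P_{s,t}$ preserves the order of symmetric matrices, and $m_Q(s,t)=\max_i\|(P_{s,t}\mathbf I)_i\|$ with $\mathbf I=(I,\dots,I)$. Therefore
\begin{equation}\label{equiv}
c\,m_Q(s,t)\le\|P_{s,t}\|\le C\,m_Q(s,t).
\end{equation}
In particular, stability is equivalent to $P_{0,t}\to0$.

Since $\sigma_i$ is normal and $\mu Q=0$, expanding the squares shows that $\cD_t(M):=-\ip{G_tM}{M}$ satisfies
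\begin{equation}\label{diss}
\cD_t(M)=\sum_i\mu_i\Big(|R_i^{1/2}M_i|^2+\frac12|\sigma_iM_i-M_i\sigma_i|^2\Big)
+\frac12\sum_{i\ne j}\mu_iq_{ij}|M_i-M_j|^2\ \ge\ c\,v(M).
\end{equation}
The last inequality uses irreducibility. Differentiating the squared norms gives
\begin{equation}\label{energy}
\begin{split}
2\int_s^t\cD_r(P_{r,t}M)\,\dd r&=\|M\|^2-\|P_{s,t}M\|^2,\\
2\int_s^t\cD_r(P_{s,r}^*M)\,\dd r&=\|M\|^2-\|P_{s,t}^*M\|^2 .
\end{split}
\end{equation}
So every $P_{s,t}$ is a contraction. In the same way, the operators $P^{(i)}_{s,t}$ of the frozen state $i$, which act on single symmetric matrices, satisfy $\|P^{(i)}_{s,t}\|\le\min\{1,Cm_i(s,t)\}$.

The next lemma uses the argument behind Kato's theory of smooth perturbations \cite{Kato} and Haraux's comparison of damped and undamped equations \cite{Har}.

\begin{lem}\label{l-comp}
Consider two systems satisfying \eqref{H} whose chains have the same invariant measure, and mark the objects of the second with a prime. Suppose that for some constant $\kappa$ and all $t,M,M'$,
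\begin{equation}\label{sector}
|\ip{(G_t-G_t')M'}{M}|\le\kappa\,\cD_t'(M')^{1/2}\,\cD_t(M)^{1/2}.
\end{equation}
Then there is $\varrho<1$, depending only on $\kappa$, such that $\|P_{s,t}\|\le1/2$ implies $\|P'_{s,t}\|\le\varrho$. If the first system is stable, or uniformly $\psi$-stable, then so is the second.
\end{lem}

\begin{proof}
Differentiating $P_{s,r}P'_{r,t}$ in $r$, we obtain
\[
\ip{(P_{s,t}-P'_{s,t})M'}{M}=\int_s^t\ip{(G_r-G_r')P'_{r,t}M'}{P_{s,r}^*M}\,\dd r .
\]
By \eqref{sector}, the Cauchy--Schwarz inequality and \eqref{energy},
\[
\|(P_{s,t}-P'_{s,t})M'\|\le\frac\kappa2\big(\|M'\|^2-\|P'_{s,t}M'\|^2\big)^{1/2}.
\]
Take a unit vector $M'$ at which $p=\|P'_{s,t}\|$ is attained. If $\|P_{s,t}\|\le1/2$, then $2p\le1+\kappa\sqrt{1-p^2}$, which keeps $p$ away from $1$.

If the first system is stable, every half-line splits into infinitely many intervals on which $\|P\|\le1/2$. Each of them contributes a factor $\varrho$ to $\|P'\|$, so the second system is stable. If the first system is uniformly $\psi$-stable, there is $\ell$ such that $\|P_{s,t}\|\le1/2$ whenever $\int_s^t\psi=\ell$. Hence $\|P'_{s,t}\|\le\varrho^{\lfloor\ell^{-1}\int_s^t\psi\rfloor}$ for all $s\le t$.
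\end{proof}

We come to the first main result. For $\mu\in\Delta$, let $\mathcal Q_\mu$ be the convex cone of irreducible $Q$-matrices with invariant measure $\mu$, equipped with the Lebesgue measure of its linear span. It contains the matrix $Q_\mu$ given by $q_{ij}=\mu_j$ for $i\ne j$.

\begin{thm}\label{t-inv}
Assume \eqref{H}. Let $\mu\in\Delta$ and let $\psi$ be a rate function.
\begin{itemize}
\item[(i)] If \eqref{sde} is stable under one $Q\in\mathcal Q_\mu$, it is stable under every $Q\in\mathcal Q_\mu$. The same holds for uniform $\psi$-stability, with constants depending on $Q$.
\item[(ii)] The set of $Q\in\mathcal Q_\mu$ under which \eqref{sde} is $\psi$-stable is either null or all of $\mathcal Q_\mu$.
\item[(iii)] The exceptional set $\cE$ is an $F_\sigma$ subset of $\Delta$.
\end{itemize}
\end{thm}

\begin{proof}
(i) For $Q,Q'\in\mathcal Q_\mu$ we have $G_t-G_t'=Q-Q'$. This matrix annihilates constants, and $\mu(Q-Q')=0$. Therefore
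\begin{equation}\label{QQ}
|\ip{(Q-Q')M'}{M}|=|\ip{(Q-Q')(M'-\overline{M'})}{M-\overline M}|\le C\,v(M')^{1/2}v(M)^{1/2}.
\end{equation}
By \eqref{diss}, Lemma \ref{l-comp} applies.

(ii) Suppose that the set is not null. Then, for some fixed $C_0,\gamma>0$, the matrices $Q$ satisfying
\begin{equation}\label{fixed}
\|P_{0,t}\|\le C_0\exp\Big(-\gamma\int_0^t\psi\Big)\quad\text{for all }t
\end{equation}
form a set of positive measure. Fix any $Q'\in\mathcal Q_\mu$. Using polar coordinates about $Q'$, we find $Q''\in\mathcal Q_\mu$ and a compact set $\Sigma\subset(0,1]$ of positive length such that $Q^z=(1-z)Q'+zQ''$ satisfies \eqref{fixed} for $z\in\Sigma$.

Complexify $\mathcal H_\mu$. For complex $z$, define $G^z_t$ using $Q^z$, and let $P^z_{0,t}$ solve $\partial_tP^z_{0,t}=P^z_{0,t}G^z_t$ starting from the identity. It is entire in $z$. By \eqref{diss} and \eqref{QQ},
\[
-\operatorname{Re}\ip{G_t^zM}{M}\ge\big(c-C\operatorname{dist}(z,[0,1])\big)v(M).
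\]
So $\|P^z_{0,t}\|\le1$ on a bounded convex open neighborhood $\Omega$ of $[0,1]$ which does not depend on $t$.

The two-constants theorem \cite[Section 4.3]{Ran} says that a holomorphic function bounded by $1$ on $\Omega$ and by $\varepsilon$ on $\Sigma$ is bounded by $\varepsilon^h$ at $0$. Here $h$ is the harmonic measure of $\Sigma$ at $0$ in $\Omega\setminus\Sigma$, and $h>0$ because $\Sigma$ has positive length. Applied to the matrix coefficients of $P^z_{0,t}$, it gives \eqref{fixed} for $Q'$ with constants $C_0^h$ and $\gamma h$.

(iii) The function $\mu\mapsto m_{Q_\mu}(s,t)$ is continuous, and $\cE$ is the union over positive integers $s,k$ of the relatively closed sets $\bigcap_{t\ge s}\{\mu:m_{Q_\mu}(s,t)\ge1/k\}$.
\end{proof}

We next show that one stable state excludes exceptional measures, provided that it decays fast enough.

\begin{thm}\label{t-sq}
Assume \eqref{H}, and suppose that some state satisfies \eqref{U} with a rate function $\psi$. Then for every irreducible $Q$ there are $C,c>0$ such that
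\[
m_Q(s,t)\le C\exp\Big(-c\int_s^t\psi(r)^2\,\dd r\Big),\qquad 0\le s\le t .
\]
In particular, $\cE=\emptyset$ if $\int_0^\infty\psi^2=\infty$.
\end{thm}

\begin{proof}
Let $i$ be the state in question. Take $t\ge s+1$ and $\|M\|=1$, and put $u(r)=P_{r,t}M$ and $\varepsilon=1-\|u(s)\|^2$. By \eqref{diss} and \eqref{energy}, $\int_s^tv(u(r))\,\dd r\le C\varepsilon$. Choose $r\in[s,s+1]$ with $v(u(r))\le C\varepsilon$. Variation of constants in the $i$-th component gives
\[
u_i(r)=P^{(i)}_{r,t}M_i+\int_r^tP^{(i)}_{r,r'}(Qu(r'))_i\,\dd r',
\]
and $|(Qu)_i|\le Cv(u)^{1/2}$. Using \eqref{U}, $\psi\le\psi(0)$ and the Cauchy--Schwarz inequality, we get
\[
1-\sqrt\varepsilon\le\|u(r)\|\le|u_i(r)|+C\sqrt\varepsilon\le C_1\exp\Big(-\int_s^t\psi\Big)+C\sqrt{(t-s)\varepsilon}.
\]
Fix $\ell\ge\psi(0)$ with $C_1e^{-\ell}\le1/2$. If $\int_s^t\psi=\ell$, then $1\le t-s\le\ell/\psi(t)$, and the last display gives $\varepsilon\ge c/(t-s)$. Thus $\|P_{s,t}\|^2\le1-c\psi(t)$ for such intervals.

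For general $s\le t$, define $t_0=s$ and $t_k$ by $\int_s^{t_k}\psi=k\ell$, and let $t_n\le t<t_{n+1}$. Then
\[
\|P_{s,t}\|^2\le\exp\Big(-c\sum_{k=1}^n\psi(t_k)\Big),\qquad
\int_s^t\psi^2\le\ell\psi(0)+\ell\sum_{k=1}^n\psi(t_k).
\]
The result follows from \eqref{equiv}.
\end{proof}

We now turn to the plane, where we need a criterion for an equation without switching. We claim no novelty for it. The gluing argument in its proof follows the idea of the avalanche principle \cite{GS}, and similar sums over overlapping intervals occur in the theory of canonical systems \cite{BD}.

\begin{lem}\label{l-ode}
Let $S(t)$ be a bounded measurable family of symmetric nonnegative definite $2\times2$ matrices. Let $0=t_0<t_1<\cdots$ satisfy $\int_{t_n}^{t_{n+1}}\tr S=1$, and let $\lambda_n$ be the least eigenvalue of $\int_{t_n}^{t_{n+2}}S$. Then $\dot y=-\frac12S(t)y$ has a solution which does not tend to $0$ if and only if $\sum_n\lambda_n<\infty$.
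\end{lem}

\begin{proof}
Let $y$ be such a solution, so that $|y|$ decreases to a positive limit. The numbers
\[
\varepsilon_n=\int_{t_n}^{t_{n+2}}|S^{1/2}y|^2=|y(t_n)|^2-|y(t_{n+2})|^2
\]
are summable. Since $|Sy|\le(\tr S)^{1/2}|S^{1/2}y|$, we have $|y(t)-y(t_n)|^2\le\varepsilon_n$ on $[t_n,t_{n+2}]$. Hence
\[
\lambda_n|y(t_n)|^2\le\int_{t_n}^{t_{n+2}}|S(t)^{1/2}y(t_n)|^2\,\dd t\le6\varepsilon_n,
\]
and $\sum\lambda_n<\infty$.

Conversely, suppose that $\sum\lambda_n<\infty$. Let $V_n=\int_{t_n}^{t_{n+1}}S$, and let $\Phi_n$ be the flow from $t_n$ to $t_{n+1}$, so that $\det\Phi_n=e^{-1/2}$. For a solution $y$ and a fixed unit vector $w$,
\[
\frac{\dd}{\dd t}\big(2|y-w|^2-|y|^2\big)=2\ip{Sy}{w}-\ip{Sy}{y}\le\ip{Sw}{w}.
\]
Taking $y(t_n)=w$ gives
\begin{equation}\label{step}
2|\Phi_nw-w|^2+1-|\Phi_nw|^2\le\ip{V_nw}{w}.
\end{equation}

Let $\alpha(x,y)=|\det(x,y)|/(|x||y|)$, which is a metric on lines through the origin. Let $w_n$ be a unit eigenvector of $V_n+V_{n+1}$ for $\lambda_n$. By \eqref{step}, $\alpha(\Phi_nw_n,w_n)\le\sqrt{\lambda_n}$. The larger eigenvalue of $V_{n+1}$ is at least $1/2$. Comparing $w_n$ and $w_{n+1}$ with an eigenvector for the other eigenvalue, we find $\alpha(w_n,w_{n+1})\le\sqrt{2\lambda_n}+\sqrt{2\lambda_{n+1}}$. So $\beta_n=\alpha(\Phi_nw_n,w_{n+1})$ is square summable.

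Choose $k$ with $\lambda_n\le1/100$ and $\beta_n\le1/30$ for all $n\ge k$. Let $y$ be the solution with $y(t_k)=w_k$, and put $\alpha_n=\alpha(y(t_n),w_n)$. By \eqref{step} and $\|V_n\|\le1$,
\begin{equation}\label{loss}
|y(t_{n+1})|^2\ge(1-2\lambda_n-2\alpha_n^2)\,|y(t_n)|^2,\qquad|\Phi_nw_n|^2\ge1-\lambda_n .
\end{equation}
If $n\ge k$ and $\alpha_n\le1/10$, it follows that
\[
\alpha_{n+1}\le\alpha(\Phi_ny(t_n),\Phi_nw_n)+\beta_n\le\frac{e^{-1/2}}{0.96}\,\alpha_n+\beta_n\le\frac23\alpha_n+\beta_n\le\frac1{10}.
\]
By induction this holds for all $n\ge k$, so $(\alpha_n)$ is square summable. By \eqref{loss}, $y$ does not tend to $0$.
\end{proof}

\begin{thm}\label{t-plane}
Assume \eqref{H}, and suppose that $d=2$ and the noise is scalar. Then there are $a_n\ge0$ and $\xi_n\in\R^N$ such that
\begin{equation}\label{trig}
\cE=\Big\{\mu\in\Delta:\ \sum_{n=1}^\infty a_n\sin^2\ip{\xi_n}{\mu}<\infty\Big\}.
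\end{equation}
Consequently, either $\cE=\Delta$, or $\cE$ is Lebesgue null and meager in $\Delta$.
\end{thm}

\begin{proof}
\emph{Step 1: reduction to a common damping.} Replacing $(A,\sigma)$ by $(A+\sigma^2/2,0)$ does not change $G_t$. So we may assume that $\sigma=0$ and $A(t,i)=\omega_i(t)J-\frac12R(t,i)$, with bounded real functions $\omega_i$.

Form a second system, with the same $Q$, by replacing each $R(t,i)$ by $R(t)=\sum_jR(t,j)$. Boundedness gives $|R_j^{1/2}M_i|^2\le2|R_j^{1/2}M_j|^2+Cv(M)$, whence $\cD_t\le\cD_t'\le C\cD_t$. The operator $G_t-G_t'$ is self-adjoint, with nonnegative quadratic form $\cD_t'-\cD_t$. By the Cauchy--Schwarz inequality, Lemma \ref{l-comp} applies in both directions. We may therefore assume that
\[
A(t,i)=\omega_i(t)J-\tfrac12R(t).
\]
By Theorem \ref{t-inv} we may also take $Q=Q_\mu$. We start the chain from $\mu$. Then stability means that the random fundamental matrix $\Phi(t)$ tends to $0$ almost surely.

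The sets $\emptyset$ and $\Delta$ have the form \eqref{trig}: take $\xi_n=(1,\dots,1)$, with $a_n=1$ or $a_n=0$ respectively. If $\int_0^\infty\tr R<\infty$, then $\det\Phi(t)$ is bounded below and $\cE=\Delta$. So assume that $\int_0^\infty\tr R=\infty$ and $\cE\ne\emptyset$.

\emph{Step 2: a consequence of instability.} We claim that
\begin{equation}\label{F}
F_{ij}(t):=\int_t^\infty e^{t-r}\big(\omega_i(r)-\omega_j(r)\big)\dd r\quad\text{belongs to }L^2(0,\infty)\text{ for all }i,j .
\end{equation}
Take any $\mu\in\cE$ and put $u(t)=P_{0,t}^*\mathbf I$, that is, $u_i(t)=\E[\Phi(t)\Phi(t)^*\mid\La_t=i]$. Then
\begin{equation}\label{fwd}
\dot u_i=\omega_i(Ju_i-u_iJ)-\tfrac12(Ru_i+u_iR)+\overline u-u_i .
\end{equation}
By \eqref{diss} and \eqref{energy}, $u_i-u_j$ and $Ru_i$ belong to $L^2$. Since $u$ is Lipschitz, also $u_i-u_j\to0$. Write the traceless part of $u_i$ as
\[
\begin{pmatrix}\operatorname{Re}z_i&\operatorname{Im}z_i\\ \operatorname{Im}z_i&-\operatorname{Re}z_i\end{pmatrix},\qquad z_i\in\mathbb C .
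\]
Then \eqref{fwd} gives $\dot z_i=2\sqrt{-1}\,\omega_iz_i+f_i$ with $f_i\in L^2$.

The function $\tr\overline u=\E|\Phi|^2$ has derivative $-\tr(R\overline u)$, and it has a positive limit because $\mu\in\cE$. The norm $\|u\|$ converges as well. Hence all the $|z_i|$ tend to a common limit. If this limit were zero, $\overline u$ would tend to a positive multiple of $I$. Then $\int_0^\infty\tr(R\overline u)<\infty$ would contradict $\int_0^\infty\tr R=\infty$. So the limit is positive.

On some half-line $[T,\infty)$, the principal argument $g=\arg(z_i/z_j)$ is therefore absolutely continuous and belongs to $L^2$. Moreover $\dot g=2(\omega_i-\omega_j)+h$, where $h=\operatorname{Im}(f_i/z_i-f_j/z_j)\in L^2$. Integration by parts gives
\[
2F_{ij}(t)=-g(t)+\int_t^\infty e^{t-r}\big(g(r)-h(r)\big)\dd r,\qquad t\ge T .
\]
Now \eqref{F} follows from Young's inequality and the boundedness of $F_{ij}$.

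\emph{Step 3: removal of the randomness.} Property \eqref{F} does not involve $\mu$. Let $\mu\in\Delta$ now be arbitrary, and put
\[
\Theta_t=\int_0^t\omega_{\La_r}(r)\,\dd r,\qquad\theta_t=\sum_i\mu_i\int_0^t\omega_i(r)\,\dd r,\qquad F_i=\sum_j\mu_jF_{ij}.
\]
Since $\sum_i\mu_iF_i=0$, we have $\dot F_i+(Q_\mu F)_i=\dot F_i-F_i=\dot\theta-\omega_i$. So $Z_t=\Theta_t-\theta_t+F_{\La_t}(t)$ is a martingale. Its predictable quadratic variation has density $\sum_j\mu_j(F_j-F_{\La_t})^2\le4|F|^2$.

The process $y=e^{-\Theta_tJ}X_t$ solves the equation of Lemma \ref{l-ode} with $S=e^{-\Theta J}Re^{\Theta J}$. As $\tr S=\tr R$, the times $t_n$ can be chosen deterministic and independent of $\mu$. Let $\lambda_n(\mu)$ be the least eigenvalue of the deterministic matrix
\[
\Gamma_n(\mu)=\int_{t_n}^{t_{n+2}}e^{-\theta_tJ}R(t)e^{\theta_tJ}\,\dd t .
\]
The random eigenvalue $\lambda_n$ of Lemma \ref{l-ode} satisfies
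\[
\sqrt{\lambda_n}=\min_{|w|=1}\Big(\int_{t_n}^{t_{n+2}}|R(t)^{1/2}e^{\Theta_tJ}w|^2\,\dd t\Big)^{1/2},
\]
and this minimum is unchanged when $\Theta_t$ is replaced by $\Theta_t-Z_{t_n}$. Minkowski's inequality therefore gives
\[
\E\big(\sqrt{\lambda_n}-\sqrt{\lambda_n(\mu)}\big)^2
\le\int_{t_n}^{t_{n+2}}\tr R(t)\;\E\big(Z_t-Z_{t_n}-F_{\La_t}(t)\big)^2\dd t
\le C\int_{t_n}^{t_{n+2}}|F|^2 .
\]
The right side is summable by \eqref{F}. So, almost surely, $\sum\lambda_n$ and $\sum\lambda_n(\mu)$ converge or diverge together. Since $\tr\Gamma_n(\mu)=2$, we have $\lambda_n(\mu)\le\det\Gamma_n(\mu)\le2\lambda_n(\mu)$. By Lemma \ref{l-ode},
\begin{equation}\label{crit}
\mu\in\cE\iff\sum_n\det\Gamma_n(\mu)<\infty .
\end{equation}

\emph{Step 4: the series.} Let $r_1(t),r_2(t)$ be the eigenvalues of $R(t)$. Choose orthonormal eigenvectors measurably, with polar angles $\phi_1(t),\phi_2(t)\in[0,2\pi)$. The Cauchy--Binet formula gives
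\[
\det\Gamma_n(\mu)=\frac12\sum_{k,l=1}^2\iint_{[t_n,t_{n+2}]^2}r_k(s)r_l(t)\sin^2\big(\phi_k(s)-\phi_l(t)+\theta_t-\theta_s\big)\,\dd s\,\dd t .
\]
Because $\sum_i\mu_i=1$, the argument of the sine is $\ip{\xi}{\mu}$, where $\xi(i)=\phi_k(s)-\phi_l(t)+\int_s^t\omega_i$. Thus $\det\Gamma_n(\mu)$ is the integral of $\sin^2\ip{\xi}{\mu}$ against a finite compactly supported measure on $\R^N$ which does not depend on $\mu$. Replace this measure by a finitely supported one, with an error of at most $2^{-n}$ uniformly on $\Delta$. Then \eqref{crit} becomes \eqref{trig}.

The final assertion is a form of the Denjoy--Lusin theorem \cite[Chapter VI]{Zyg}, and the classical argument applies. Since $\sin^2(x\pm y)\le2\sin^2x+2\sin^2y$, the points of $\R^N$ at which the series converges form a group. If $\cE$ has positive measure, then by Steinhaus' theorem $\cE-\cE$ contains a neighborhood of $0$ in the hyperplane $\{\sum_ix_i=0\}$. The group then contains this hyperplane, so $\cE=\Delta$. Otherwise $\cE$ is a null $F_\sigma$ set, and hence meager.
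\end{proof}

We can now settle Example \ref{ex2}. There $R=2\psi D$ does not depend on the state, and \eqref{F} holds because $|F_{12}|\le2\psi$. So Steps 3 and 4 apply, and
\[
\det\Gamma_n(\mu)=2\int_0^1\!\!\int_0^1\sin^2\big((\mu_2-\mu_1)(x-y)\big)\,\dd x\,\dd y
\]
for every $n$. By \eqref{crit}, $\cE=\{(\frac12,\frac12)\}$.

Our next task is to construct systems with a given exceptional set. From here to the end of the proof of Theorem \ref{t-order}, $d\ge2$ and $\sigma=0$. With $(e_k)$ the standard basis of $\R^d$, put
\[
\Pi=e_1e_1^*,\qquad D=I-\Pi,\qquad J_{kl}=e_le_k^*-e_ke_l^* .
\]
A \emph{word} is a matrix function on $\overline\Delta$ given as a finite product
\[
W(\mu)=e^{\ip{\xi_p}{\mu}H_p}\cdots e^{\ip{\xi_1}{\mu}H_1},\qquad\xi_k\in\R^N,
\]
where for each $k$ either $H_k$ is skew-symmetric, or $H_k=-D$ and $\xi_k$ has equal nonnegative entries. Its \emph{gain} is $b(\mu)=e_1^*W(\mu)e_1\in[-1,1]$.

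To \emph{run} $W$ on an interval $\cI$, divide $\cI$ into $p+2$ parts of equal length $\tau$. Put $A(t,i)=-D$ on the first and last parts, and $A(t,i)=\tau^{-1}\xi_k(i)H_k$ on the $k$-th inner part. Then \eqref{H} holds. The flow over the $k$-th inner part is $e^{\ip{\xi_k}{\nu_k}H_k}$, where $\nu_k$ is the normalized occupation measure of the chain on that part.

For a finite irreducible chain, $\E|\nu_k-\mu|\le C_Q\tau^{-1/2}$ from every initial state. All the factors are contractions, and $\|e^{-\tau D}-\Pi\|=e^{-\tau}$. So the flow $\Phi_\cI$ over $\cI$ and the coefficients on $\cI$ satisfy
\begin{equation}\label{run}
\E\|\Phi_\cI-b(\mu)\Pi\|\le C_QC_W|\cI|^{-1/2},\qquad\|A(t,i)\|\le1+C_W|\cI|^{-1}.
\end{equation}
Here $C_Q$ depends only on $Q$, and $C_W$ only on the word.

The following lemma places words in a background which makes every fixed state stable, but has almost no effect on the switched system. The mechanism is overdamping, also known as the Zeno effect.

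\begin{lem}\label{l-embed}
Let $\psi$ be a rate function with $\int_0^\infty\psi^2<\infty$, let $K>1$, and let $W_1,W_2,\dots$ be words with nonnegative gains $b_1,b_2,\dots$. There is a system with $\sigma=0$ which satisfies \eqref{H}, satisfies \eqref{U} in every state, and has
\[
\cE=\Big\{\mu\in\Delta:\ \sum_n\big(1-b_n(\mu)\big)<\infty\Big\}.
\]
\end{lem}

\begin{proof}
For a measurable function $\iota:[0,\infty)\to\cS$, consider the background
\[
A^0(t,i)=\psi(t)(J_{12}-D)-\mathbf 1_{\{i\ne\iota(t)\}}D .
\]
We first show that its switched solution $x$ with $x(s)=e_1$ satisfies
\begin{equation}\label{zeno}
\sup_{t\ge s}\E|x(t)-e_1|\le C_Q\Big(\psi(s)+\int_s^\infty\psi^2\Big).
\end{equation}
Only two coordinates of $x$ are nonzero. With $\chi(t)=\mathbf 1_{\{\La_t\ne\iota(t)\}}$, they solve $\dot x_1=-\psi x_2$ and $\dot x_2=\psi x_1-(\psi+\chi)x_2$. Since $|x_1|\le1$,
\[
|x_2(t)|\le\int_s^t\psi(r)\exp\Big(-\int_r^t\chi\Big)\dd r .
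\]
For any $r$, some state $j$ differs from $\iota$ on at least half of $[r+1,r+2]$. From any state at time $r$, the chain stays at $j$ throughout this interval with probability bounded below. The Markov property then gives $\E\exp(-\int_r^t\chi)\le Ce^{-c(t-r)}$, with constants depending only on $Q$. Hence $\E|x_2(t)|\le C\psi(s)$. By Young's inequality,
\[
\E|x_1(t)-1|\le\int_s^\infty\psi(r)\,\E|x_2(r)|\,\dd r\le C\int_s^\infty\psi^2 .
\]
This proves \eqref{zeno}.

Now divide $[0,\infty)$ into consecutive \emph{blocks}, on each of which $\psi$ has integral $1$. Their lengths tend to infinity, since $\psi\to0$. Label them cyclically by $1,\dots,N$, and let $\iota(t)$ be the label at time $t$. Select blocks $\cI_1,\cI_2,\dots$ with left endpoints $s_1<s_2<\cdots$, separated by at least $2N$ other blocks, and so late that
\[
C_{W_n}|\cI_n|^{-1/2}+\psi(s_n)+\int_{s_n}^\infty\psi^2\le2^{-n}.
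\]
Run $W_n$ on $\cI_n$, and use $A^0$ elsewhere. The coefficients are bounded, satisfy \eqref{H}, and do not depend on $Q$.

Let $\Phi_n$ be the flow from $s_n$ to $s_{n+1}$. By \eqref{run} and \eqref{zeno}, $\E\|\Phi_n-b_n(\mu)\Pi\|\le C_Q2^{-n}$. All these matrices are contractions, so
\[
\E\|\Phi_n\cdots\Phi_k-b_n(\mu)\cdots b_k(\mu)\Pi\|\le C_Q2^{1-k},\qquad n\ge k .
\]
If $\sum(1-b_n(\mu))=\infty$, the expected norm of the flow from any fixed time has a limit of at most $C_Q2^{1-k}$ for every large $k$. So the system is stable. If the series converges, then for large $k$ we have $\E\|\Phi_n\cdots\Phi_k\|\ge1/2$ for all $n\ge k$. So the system is not stable.

It remains to verify \eqref{U}. Over an unselected block with label $i$, the flow of the frozen state $i$ is $e^{J_{12}-D}$. Its norm is less than $1$: a nonzero solution of $\dot x=(J_{12}-D)x$ with constant norm would remain on the $e_1$-axis, which is not invariant. Any $2N$ consecutive blocks include such a block. Hence $m_i(s,t)\le K_0\exp(-c_0\int_s^t\psi)$, where $K_0,c_0>0$ do not depend on $\psi$.

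Finally, carry out the construction with $\ell\psi/c_0$ in place of $\psi$, where $\ell\ge1$ and $K_0^{1/\ell}\le K$. Since $m_i\le1$, we get $m_i(s,t)\le m_i(s,t)^{1/\ell}\le K\exp(-\int_s^t\psi)$.
\end{proof}

Example \ref{ex1} is the background $A^0$ with $\iota\equiv1$. If $a>1/2$, then \eqref{zeno} with $s$ large shows that it is not stable under any $Q$. If $a\le1/2$, it is stable under every $Q$ by Theorem \ref{t-sq}.

In dimension three, rotations no longer commute, and many more gains become available. The next lemma is a version of the Fourier synthesis used in ensemble control \cite{PK,LK}.

\begin{lem}\label{l-synth}
If $d\ge3$, every continuous function $b:\overline\Delta\to[0,1]$ is a uniform limit of gains of words.
\end{lem}

\begin{proof}
Let $\mathcal W$ be the uniform closure of the group of words in which all $H_k$ are skew-symmetric. Let $\mathcal L$ be the set of continuous skew-symmetric matrix functions $H$ on $\overline\Delta$ such that $e^{rH}\in\mathcal W$ for all real $r$. It is closed, and by the Lie product formula it is a linear space. For $\phi(\mu)=\ip{\xi}{\mu}$, it contains both functions
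\[
e^{\pm\phi J_{23}}J_{12}e^{\mp\phi J_{23}}=\cos\phi\,J_{12}\pm\sin\phi\,J_{13},
\]
and hence also $\cos\phi\,J_{12}$. The linear span of the functions $\cos\ip{\xi}{\cdot}$ is an algebra which contains the constants and separates the points of $\overline\Delta$. By the Stone--Weierstrass theorem, $fJ_{12}\in\mathcal L$ for every continuous $f$. Take $f=\arccos b$, so that $e_1^*e^{fJ_{12}}e_1=b$.
\end{proof}

We can now prove the converses of Theorems \ref{t-inv}(iii) and \ref{t-plane}. They also show that the condition $\int_0^\infty\psi^2=\infty$ in Theorem \ref{t-sq} is sharp for every $d\ge2$.

\begin{thm}\label{t-real}
Let $\psi$ be a rate function with $\int_0^\infty\psi^2<\infty$, let $K>1$, and let $E\subset\Delta$. Suppose that either
\begin{itemize}
\item[(i)] $d=2$ and $E$ has the form of the right side of \eqref{trig}, or
\item[(ii)] $d\ge3$ and $E$ is an $F_\sigma$ set.
\end{itemize}
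Then there is a system \eqref{sde} with $\sigma=0$ which satisfies \eqref{H}, satisfies \eqref{U} in every state, and has $\cE=E$.
\end{thm}

\begin{proof}
(i) By splitting terms we may assume that $a_n\le1$. The word
\[
W_n(\mu)=e^{-\ip{\xi_n}{\mu}J}e^{-a_nD}e^{\ip{\xi_n}{\mu}J}
\]
has gain $b_n(\mu)=1-(1-e^{-a_n})\sin^2\ip{\xi_n}{\mu}$. Since $a_n/2\le1-e^{-a_n}\le a_n$, Lemma \ref{l-embed} gives the result.

(ii) Write $\Delta\setminus E=\bigcap_jO_j$ with decreasing relatively open sets $O_j\subset\Delta$. For $\mu\in\Delta$, the sum $\sum_j\mathbf 1_{O_j}(\mu)$ is finite exactly when $\mu\in E$. Each $\mathbf 1_{O_j}$ is a countable sum of continuous functions from $\overline\Delta$ to $[0,1]$. List all these functions, for all $j$, as $g_1,g_2,\dots$. By Lemma \ref{l-synth}, there are words whose gains satisfy $|b_n-(1-g_n/2)|\le2^{-n}$. These gains are nonnegative, and on $\Delta$ the series $\sum(1-b_n)$ converges exactly on $E$. Apply Lemma \ref{l-embed}.
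\end{proof}

The same words allow us to prescribe the order of decay. Write $\delta_i$ for the $i$-th vertex of $\overline\Delta$.

\begin{thm}\label{t-order}
Let $d\ge3$, let $\psi$ be a rate function tending to $0$, and let $\eta:\overline\Delta\to[0,\infty)$ be continuous. There is a system \eqref{sde} with $\sigma=0$, satisfying \eqref{H}, such that for every irreducible $Q$ with invariant measure $\mu$ and every $i\in\cS$,
\[
\lim_{t\to\infty}\frac{\log m_Q(0,t)}{\int_0^t\psi}=-\eta(\mu),\qquad
\lim_{t\to\infty}\frac{\log m_i(0,t)}{\int_0^t\psi}=-\eta(\delta_i).
\]
\end{thm}

\begin{proof}
By Lemma \ref{l-synth}, choose words $W_k$ whose gains converge uniformly to $b=e^{-\eta/2}$. Define $t_n$ by $\int_0^{t_n}\psi=n$, and let $\cI_n=[t_{n-1},t_n)$. Since $|\cI_n|\to\infty$, we can choose $k(n)\to\infty$ so slowly that $C_{W_{k(n)}}|\cI_n|^{-1/2}\to0$. Run $W_{k(n)}$ on $\cI_n$.

By \eqref{run}, the coefficients are bounded and $\E\|\Phi_{\cI_n}-b(\mu)\Pi\|\to0$, whatever the state at time $t_{n-1}$. The conditional law of $\La_{t_n}$ given that state tends to $\mu$. Hence $(P_{t_{n-1},t_n}M)_i\to b(\mu)^2\,\Pi\overline M\Pi$. In other words,
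\[
T_n:=P^*_{t_{n-1},t_n}\longrightarrow b(\mu)^2\,\mathbf P,
\]
where $\mathbf P$ is the orthogonal projection of $\mathcal H_\mu$ onto the line through $(\Pi,\dots,\Pi)$. This gives
\[
\limsup_{n\to\infty}\frac1n\log\|T_n\cdots T_1\|\le-\eta(\mu).
\]

For large $n$, the operator $T_n$ preserves the cone $\{M:\|M-\mathbf PM\|\le\|\mathbf PM\|\}$. Uniformly on this cone, $\|\mathbf PT_nM\|=(b(\mu)^2+o(1))\|\mathbf PM\|$. Since all the $T_n$ are invertible, some nonzero orbit lies in the cone for all large $n$. This gives the matching lower bound.

As $T_n\cdots T_1=P_{0,t_n}^*$, the first limit follows from \eqref{equiv} and monotonicity in $t$. In the frozen state $i$, every occupation measure equals $\delta_i$, so $\Phi_{\cI_n}\to b(\delta_i)\Pi$. The same cone argument in $\R^d$ gives the second limit.
\end{proof}

\begin{rem}
A null planar exceptional set can still be large. Take $N=2$ and the series $\sum_n\sin^2(2^{n^2}\pi\mu_1)$. It diverges at $\mu_1=1/3$, so its convergence set is null. It converges whenever the binary digits of $\mu_1$ in positions $n^2+1,\dots,n^2+\lceil\log_2n\rceil$ vanish for all large $n$. These positions have density zero, so the convergence set is dense and has Hausdorff dimension one. By Theorem \ref{t-real}, it is the exceptional set of a planar system with two polynomially stable states.
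\end{rem}

\begin{rem}
Under \eqref{H}, $|X_t|^2$ is a nonnegative supermartingale, so stability implies that $X_t\to0$ almost surely. If $\sigma=0$, then $|X_t|$ is nonincreasing. In that case almost sure convergence to $0$ is equivalent to convergence of the $p$-th moment to $0$, for any $p>0$. Theorem \ref{t-real} therefore holds for these notions of stability as well.
\end{rem}

We close with the intermittent feedback proposed in \cite{LS}, in which the state is observed and controlled only while a two-state chain is at $2$. Consider
\[
\dd X_t=\big(A(t)-\mathbf 1_{\{\La_t=2\}}U(t)\big)X_t\,\dd t+\sigma(t)X_t\,\dd B_t,
\]
where the uncontrolled equation satisfies our standing assumptions, and $U(t)$ is bounded, symmetric and nonnegative definite. By Theorem \ref{t-inv}, whether this control stabilizes the equation depends only on the fraction $q_{12}/(q_{12}+q_{21})$ of time under observation. Replacing $Q$ by $\varepsilon Q$ makes the activations of the sensor as infrequent as desired and preserves stability. By Theorem \ref{t-sq}, every positive fraction suffices if the permanently controlled equation satisfies \eqref{U} with $\int_0^\infty\psi^2=\infty$.

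\end{document}
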